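# Localization without Smoothness: Stationarity at Every Node Can Take More than Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In localized distributed optimization, each node of a network owns one block of variables and an objective that also depends on its neighbors' blocks. We study the number of communication rounds needed to bring every node within $\eta$ of an $\epsilon$-stationary point. The objectives are continuous, may be non-convex, and need be Lipschitz only in the neighbors' blocks. Message size and local computation are unrestricted. Our main result is a lower bound of order $\epsilon^{-1}(\log n/\log\log n)^{3/2}$ on some bounded-degree networks with $n$ nodes, for $\eta=1/n$ and $n^{-1/2}\le\epsilon\le10^{-5}$. The hard objectives are convex, with very high-dimensional blocks measured in the $\ell_1$ norm. In contrast, $O(\epsilon^{-1}\log n)$ rounds bring the expected average cost within $\epsilon$ of its global minimum. We also show that $O(\epsilon^{-1}\log n\,\log^2(n/(\epsilon\eta)))$ randomized rounds suffice for stationarity on every network. On networks of bounded doubling dimension, such as regular cellular layouts, the complexity for $\eta\le\epsilon$ is $\Theta(\epsilon^{-1}\log(1/\eta))$, capped by the diameter. Finally, a bounded-degree family of networks admits error-free algorithms with size-independent tail bounds on each node's decision time, at every accuracy, exactly when it has subexponential growth.

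## 1. Introduction

Optimization problems in communication networks, sensing and control usually have a sparse dependency structure: the cost of an agent involves only its own decision and those of nearby agents. Kao and Subramanian [11] built this structure into the *NEXT* algorithm [8], so that a node stores and transmits only the variables on which its objective depends. They also used a sequence of smooth approximations to treat gradients that are not Lipschitz. Their guarantees are asymptotic. Other methods for non-convex problems with this structure are given in [4, 17].

Two issues remain. First, localization makes each round cheap, but it does not bound the number of rounds. This number is the distance over which data must travel before a node can decide, and it determines whether a method scales. Exponential decay of sensitivity [18] controls that distance near a solution satisfying second-order regularity conditions, but not in general. Lower bounds such as [19] concern first-order methods in which all nodes must agree on one common variable.

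The second issue is smoothness. Guarantees for gradient methods deteriorate with the Lipschitz constant of the gradient, and this constant diverges along a sequence of smooth approximations. It is not clear whether communication has to deteriorate with it.

The closest results come from distributed graph algorithms. Packing and covering linear programs can be approximated in value in $O(\epsilon^{-1}\log n)$ rounds [14]. Balliu et al. [2] find local optima of finite-alphabet potential problems on bounded-degree graphs in $O(\log^6n)$ randomized rounds. The best lower bound they record for bounded degree is $\Omega(\log n)$.

**Motivating Example.** In the multi-cell resource allocation problem of [11], a base station chooses powers and scheduling fractions, and its rate depends on the powers of neighboring stations. The objective contains terms $x\log(\sigma^2+p/x)$, whose derivative in $x$ is unbounded as $x\downarrow0$. An operator wants every cell to be nearly stationary, since a guarantee on average can leave some cells badly served. The time needed for this should not grow when distant cells are added.

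In this paper, we determine the round complexity of this task up to constants on cellular networks, and up to logarithmic factors in the worst case over all networks. The main finding is that the worst case is *not* logarithmic in $n$. Stationarity at every node can take strictly more rounds than global near-optimality of the average cost, even for convex objectives. The proof constructs a network in which no single long-distance dependence is forced, but nine tenths of a large family of such dependences are. The upper bounds all come from one algorithm that uses no smoothing. That algorithm also shows that volume growth decides whether decision times can be independent of the network size.

Section 2 gives the model, and Section 3 the algorithm and the main theorem. Section 4 explains the lower bound and compares it with earlier work. Section 5 treats resource allocation, and Section 6 concludes. The proofs are in Appendix A.

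## 2. Preliminaries

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. Write $N(i)$ for the set of neighbors of $i$, and $B(i,r)$ for the set of nodes within distance $r$ of $i$. Node $i$ owns a block $x_i$ in a finite-dimensional normed space. For the whole vector we put $\|x\|=\sum_i\|x_i\|$. The problem is

$$\min_{x\in\mathcal K}\ U(x)=\sum_{i\in\mathcal N}f_i(x_i,x_{N(i)}),\qquad\mathcal K=\prod_i\mathcal K_i .$$

**Assumption A**

**(A1)** Each $\mathcal K_i$ is nonempty, compact and convex, with diameter at most $1$.

**(A2)** Each $f_i$ is continuous, and $|f_i(x)-f_i(z)|\le\sum_{j\in N(i)}L_{ij}\|x_j-z_j\|$ whenever $x_i=z_i$.

**(A3)** $\sum_iL_{ij}\le1$ for every $j$, where $L_{ij}=0$ if $j\notin N(i)$.

The two constants $1$ are normalizations. Only continuity is required of $f_i$ in its own block, so unbounded gradients and non-smooth regularizers are allowed there.

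**Definition 2.1.** A point $x^*\in\mathcal K$ is *$\epsilon$-stationary* if
$$U(z)\ge U(x^*)-\epsilon\|z-x^*\|-o(\|z-x^*\|)\qquad\text{as }z\to x^*\text{ in }\mathcal K.$$
A point $x\in\mathcal K$ is an *$(\epsilon,\eta)$-solution* if $\max_i\|x_i-x_i^*\|\le\eta$ for some $\epsilon$-stationary point $x^*$.

If $U$ is differentiable at $x^*$, stationarity says that $\nabla_iU(x^*)^T(z_i-x_i^*)\ge-\epsilon\|z_i-x_i^*\|$ for every node $i$ and every $z_i\in\mathcal K_i$. The definition remains meaningful where the gradient is infinite. Nearness to an approximately stationary point is a standard goal in non-smooth optimization [7, 13].

Stationarity follows from Ekeland's inequality [9],

$$U(z)\ge U(x^*)-\epsilon\|z-x^*\|\qquad\text{for all }z\in\mathcal K,\tag{1}$$

and is equivalent to it when $U$ is convex.

Communication is synchronous, as in [2, 14]. In each round a node may send an arbitrary message to each neighbor and perform arbitrary computation. The graph, the sets $\mathcal K_i$, the constants $L_{ij}$ and any random bits are public. Initially only node $i$ knows $f_i$. Thus an output made by node $i$ after $T$ rounds depends only on public data and on the $f_j$ with $j\in B(i,T)$.

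## 3. Main Result

### 3.1. Network Settings

A network has *doubling dimension at most $a$* if every ball of radius $r>0$ is covered by at most $2^a$ balls of radius $r/2$. Square and hexagonal grids have doubling dimension bounded by an absolute constant.

For a family of networks of bounded degree, let $V(r)$ be the largest size of a ball of radius $r$ in any member. The family has *subexponential growth* if $\log V(r)=o(r)$.

We call the family *localizable* if for all $\epsilon,\eta\in(0,1/8]$ there are a randomized algorithm and a function $\psi(t)\to0$ such that, for every member and every problem satisfying Assumption A:

- Almost surely, every node irrevocably commits to an output, and the outputs form an $(\epsilon,\eta)$-solution.
- Each node has committed by round $t$ with probability at least $1-\psi(t)$.

A node may continue to take part in the algorithm after committing.

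### 3.2. The Algorithm and the Main Theorem

For a set $C$ of nodes, $(z_C,x_{-C})$ denotes the vector equal to $z$ on $C$ and to $x$ elsewhere.

**Algorithm 1 (Clustered descent with increasing thresholds).** The parameters are thresholds $0\le\lambda_1<\dots<\lambda_K<\epsilon$ and partitions $\mathcal P_1,\dots,\mathcal P_K$ of $\mathcal N$ into clusters.

1. *Initialization.* Fix a public point $\hat x\in\mathcal K$. Node $i$ chooses $x_i[0]$ to minimize $f_i(\cdot,\hat x_{N(i)})$ on $\mathcal K_i$.
2. *Phases $k=1,\dots,K$.* Write $x=x[k-1]$. Each cluster $C\in\mathcal P_k$ gathers its data and computes
$$x_C[k]\in\operatorname*{arg\,min}_{z_C\in\prod_{j\in C}\mathcal K_j}\ \sum_{i\in C}f_i(z_C,x_{-C})+\sum_{j\in C}\Big(\lambda_k+\sum_{i\notin C}L_{ij}\Big)\|z_j-x_j\|.$$
3. *Output* $x[K]$.

A phase takes $O(r)$ rounds if each of its clusters lies in a ball of radius $r\ge1$.

**Theorem 3.1.** *Consider problems satisfying Assumption A, and let $\epsilon,\eta\in(0,1/8]$.*

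*(a) There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $n^{-1/2}\le\epsilon\le10^{-5}$. On some $n$-node network of maximum degree at most $15$, any algorithm that returns an $(\epsilon,1/n)$-solution of every problem with probability at least $2/3$ needs at least*
$$\frac c\epsilon\Big(\frac{\log n}{\log\log n}\Big)^{3/2}$$
*rounds. The hard objectives are convex and piecewise linear. Their blocks carry the $\ell_1$ norm and have dimension $\exp(\exp(O(\sqrt{\log n})))$.*

*(b) On every network, Algorithm 1 with suitable random partitions returns an $(\epsilon,\eta)$-solution with probability at least $1-1/(3n)$ in*
$$O\Big(\frac{\log n}{\epsilon}\log^2\frac n{\epsilon\eta}\Big)$$
*rounds. A point with $\mathbb E\,U(x)\le\min U+\epsilon n$ can be found in $O(\epsilon^{-1}\log n)$ rounds.*

*(c) Suppose $\eta\le\epsilon$. On every network of doubling dimension at most $a$, the round complexity of finding an $(\epsilon,\eta)$-solution is*
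$$\Theta\Big(\min\Big\{\operatorname{diam}\mathcal G,\ \frac1\epsilon\log\frac1\eta\Big\}\Big),$$
*with constants depending only on $a$. The upper bound is deterministic. The lower bound holds for success probability $2/3$, scalar blocks and convex objectives.*

*(d) A family of networks of bounded degree is localizable if and only if it has subexponential growth.*

*Proof.* See Appendix A. ∎

**Remark.** The upper bounds hold for all block norms and dimensions. The stationary point near the output satisfies the global inequality (1). At that point, no group of $s$ nodes can lower the total cost by more than $\epsilon s$, even by a coordinated move.

**Remark.** The theorem concerns communication rounds only. The cluster problems in Algorithm 1 are non-convex, and we do not claim that they can be solved efficiently.

## 4. Discussions

### 4.1. Why the Lower Bound Exceeds $\log n$

The usual way to prove a locality lower bound is to exhibit two objectives that agree near a node $v$ and force different outputs there. That method cannot prove part (a). Given $U$ and $U'$, let $x$ minimize $U$ and let $x'$ minimize $U'+\epsilon\|\cdot-x\|$. Each is $\epsilon$-stationary for its own objective. The computation in Proposition A.1(b)–(c) gives $\|x_v-x'_v\|\le\eta$ once the local objectives agree within distance $O(\epsilon^{-1}\log(n/\eta))$ of $v$.

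Our construction instead sends many bits at once through a sequence of expanders, which we call cells. A bit can be forced across an edge if its amplitude drops by a constant factor, so precision $1/n$ pays for only $O(\log n)$ such steps. In a cell, however, all nodes hold one common variable that summarizes all incoming bits. Stationarity allows the summary to ignore a few bits, but not many. Most bits therefore cross a whole cell at the price of only $O(\log\log n)$ amplitude reductions. We arrange the cells so that each crossing advances a bit by about $\sqrt{\log n/\log\log n}$ in network distance.

The cost inside a cell resembles the linear relaxation of uniform metric labeling [12]. The use of straight lines in a lattice, with gadgets in place of vertices, is in the spirit of [1, 10]. A related obstruction, on how much clustering must distort distances, is proved in [5].

### 4.2. Comparison to Balliu et al.

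The idea of combining repeated low-diameter clustering with increasing improvement thresholds is due to [2]. Their bound is quadratic in the ratio between the largest and the smallest improvement, and has a sixth power of a logarithm. Algorithm 1 replaces their sequences of improving moves by one penalized minimization per cluster. This gives linear dependence on $1/\epsilon$, polylogarithmic dependence on $1/\eta$, and the exponent $3$. Our lower bound uses large blocks, so it does not settle their questions about fixed finite alphabets.

The random partitions come from [3], with the padding estimate of [16]. Exponentially weighted energies were used in [6] to bound the number of changes at a node under subexponential growth. Proposition A.1(d) adapts that idea.

## 5. Application to Resource Allocation

In problem (P3) of [11], with the copies of each power variable identified, station $b$ owns powers $p_{bk}$ and scheduling fractions $x_{bik}$. Its cost is

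$$f_b=-\sum_{i\in I_b}\sum_kw_i\Big[x_{bik}\log\Big(\sigma^2+\frac{\Gamma_{bik}+\bar\Gamma_{bik}}{x_{bik}}\Big)-x_{bik}\log(\sigma^2+\bar\Gamma_{bik})\Big].$$

Here $I_b$ is its set of users, $\Gamma_{bik}=p_{bk}g_{bik}$ and $\bar\Gamma_{bik}=\sum_{b'\in N(b)}p_{b'k}g_{b'ik}$. The cost extends continuously to $x_{bik}=0$.

Each of the two products in the bracket has a derivative with respect to $\bar\Gamma_{bik}$ in $[0,\sigma^{-2}]$. Hence $f_b$ is Lipschitz in each neighboring power, with constant $|I_b|w_{\max}g_{\max}/\sigma^2$. The unbounded derivatives involve only the station's own block, so Assumption A holds after rescaling. The scale depends on per-cell parameters, but not on the number of cells.

Theorem 3.1(c) now applies to hexagonal layouts of any size. For $\eta\le\epsilon$, after $O(\epsilon^{-1}\log(1/\eta))$ rounds every station is within $\eta$ of a common $\epsilon$-stationary allocation. This includes allocations in which some scheduling fractions are zero.

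## 6. Conclusion

Without smoothness, localization remains possible at a cost polylogarithmic in the precision. We determined this cost on networks of bounded doubling dimension and characterized the localizable families. On general networks, for small fixed $\epsilon$ and $\eta=1/n$, the exponent of $\log n$ lies between $3/2$ and $3$. We have not closed this gap. We also do not know whether part (a) holds for Euclidean or fixed-dimensional blocks, or whether the tail bound in part (d) can be replaced by a deterministic bound.

## Appendix A. Proof of the Main Result

Sections A.1–A.3 develop the estimates for Algorithm 1, and Section A.4 deduces parts (b)–(d). The proof of part (a) is independent of these. Section A.5 constructs the network, Section A.6 constructs the objective, and Section A.7 inserts the factor $1/\epsilon$ and concludes. Logarithms are natural unless a base is shown.

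### A.1. Notations

Fix phase $k$, write $x=x[k-1]$, and let $C(i)$ be the cluster of $i$. Define the surrogates

$$\tilde f_i(z)=f_i(z_{C(i)},x_{-C(i)})+\sum_{j\notin C(i)}L_{ij}\|z_j-x_j\|,\qquad\tilde U=\sum_i\tilde f_i .$$

Then $x[k]$ minimizes $\tilde U+\lambda_k\|\cdot-x\|$ on $\mathcal K$. Each $\tilde f_i$ satisfies (A2) with the same constants, and

$$f_i(z)\le\tilde f_i(z)\le f_i(z)+2\sum_{j\notin C(i)}L_{ij}\|z_j-x_j\|.\tag{2}$$

For the analysis, append a phase $K+1$ with the single cluster $\mathcal N$ and threshold $\lambda_{K+1}=\epsilon$. Put $x^*=x[K+1]$. This point minimizes $U+\epsilon\|\cdot-x[K]\|$, so it satisfies (1) by the triangle inequality.

Define the excess
$$E(x;\lambda)=\max_{z\in\mathcal K}\{U(x)-U(z)-\lambda\|z-x\|\}\ge0.$$
For a fixed node $v$ and a fixed phase $1\le k\le K$, put
$$\mu_i=\sum_{l=k+1}^{K+1}\|x_i[l]-x_i[l-1]\|,\qquad M(r)=\sum_{i\in B(v,r)}\mu_i,\qquad U_r=\sum_{i\in B(v,r)}f_i,$$
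with $M(-1)=0$. Node $v$ is *$\rho$-padded* in a partition if $B(v,\rho)$ lies in one cluster.

### A.2. Key Propositions

**Proposition A.1.**

*(a) Suppose that, given the earlier phases, $\mathcal P_k$ separates each pair of neighbors with probability at most $\delta$. Then, for $\gamma>0$ and conditionally on the earlier phases,*
$$\mathbb E\,E(x[k];\lambda_k)\le\frac{2\delta}\gamma E(x[k-1];\lambda_k-\gamma).$$

*(b) For every integer $r\ge0$,*
$$U_r(x^*)+\lambda_{k+1}M(r)\le U_r(x[k])+M(r+1)-M(r-1).$$

*(c) If $v$ is $\rho$-padded in $\mathcal P_k$ for an integer $\rho\ge4$, then $\mu_v\le e^{-(\lambda_{k+1}-\lambda_k)\rho/12}M(\rho)$.*

*(d) If $\lambda_{k+1}\ge\epsilon/2$ and all balls of radius $r$ have at most $V(r)$ nodes, then every node $v$ satisfies*
$$\mu_v\le Q:=\frac{16}\epsilon\sum_{r\ge0}e^{-\epsilon r/9}V(r+1).$$

**Lemma A.2** (cf. [3, 16]). *For integers $\rho,h\ge1$, there is a random partition whose clusters lie in balls of radius $2h\rho$, and in which each $v$ is $\rho$-padded with probability at least $|B(v,2h\rho)|^{-1/h}$.*

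*Proof.* Choose $r$ uniformly from $\{\rho,3\rho,\dots,(2h-1)\rho\}$ and order the nodes uniformly at random. Assign each node to the first node within distance $r$ of it.

Node $v$ is $\rho$-padded if the first node of $B(v,r+\rho)$ belongs to $B(v,r-\rho)$. Given $r$, this has probability $|B(v,r-\rho)|/|B(v,r+\rho)|$. The product of these $h$ ratios is $1/|B(v,2h\rho)|$. The arithmetic–geometric mean inequality finishes the proof. ∎

### A.3. Proof of Proposition A.1

**(a)** Write $x=x[k-1]$, $x^+=x[k]$ and $\lambda=\lambda_k$. Let $\bar z$ minimize $U+\lambda\|\cdot-x\|$, chosen before $\mathcal P_k$ is drawn. Since $U(\bar z)+\lambda\|\bar z-x\|\le U(x)$, we have

$$\gamma\|\bar z-x\|\le E(x;\lambda-\gamma).\tag{3}$$

By the triangle inequality, and then by (2) and the optimality of $x^+$,

$$\begin{aligned}E(x^+;\lambda)&\le U(x^+)+\lambda\|x^+-x\|-U(\bar z)-\lambda\|\bar z-x\|\\&\le\tilde U(\bar z)-U(\bar z)\le2\sum_i\sum_{j\notin C(i)}L_{ij}\|\bar z_j-x_j\|.\end{aligned}$$

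By (A3), the last expression has expectation at most $2\delta\|\bar z-x\|$. Now apply (3).

**(b)** Fix a phase $l>k$. Put $B=B(v,r)$ and $\Delta_j=\|x_j[l]-x_j[l-1]\|$. Let $z$ equal $x[l-1]$ on $B$ and $x[l]$ elsewhere. Optimality in phase $l$ gives
$$\tilde U(x[l])+\lambda_l\sum_{j\in B}\Delta_j\le\tilde U(z).$$
By (A2) for the surrogates,
$$\tilde f_i(z)\le\begin{cases}f_i(x[l-1])+\sum_{j\notin B}L_{ij}\Delta_j,&i\in B,\\ \tilde f_i(x[l])+\sum_{j\in B}L_{ij}\Delta_j,&i\notin B.\end{cases}$$
Only nodes $j$ at distance $r$ or $r+1$ from $v$ contribute to these sums. Cancel the terms $\tilde f_i(x[l])$ with $i\notin B$, and use (2) and (A3). This gives
$$U_r(x[l])+\lambda_l\sum_{j\in B}\Delta_j\le U_r(x[l-1])+\sum_{j:\ \operatorname{dist}(v,j)\in\{r,r+1\}}\Delta_j .$$
Sum over $l=k+1,\dots,K+1$.

**(c)** Let $0\le r\le\rho-2$, and let $z$ equal $x^*$ on $B(v,r)$ and $x[k]$ elsewhere. Passing from $x[k]$ to $z$ changes only the terms with $i\in B(v,r+1)$. For these, $\tilde f_i=f_i$ in phase $k$, because $v$ is padded. The optimality of $x[k]$ therefore gives
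$$U(z)-U(x[k])=\tilde U(z)-\tilde U(x[k])\ge-\lambda_k\|z-x[k]\|\ge-\lambda_kM(r).$$
Estimating the boundary terms as in (b), we obtain
$$U_r(x[k])\le U_r(x^*)+\lambda_kM(r)+M(r+1)-M(r-1).$$
Add (b) and put $\gamma=\lambda_{k+1}-\lambda_k$. Then $\gamma M(r)\le2(M(r+1)-M(r-1))$, and so
$$M(r+1)\ge(1+\gamma/2)M(r-1).$$
Starting from $M(0)=\mu_v$, apply this $\lfloor(\rho-1)/2\rfloor\ge\rho/4$ times, and use $\log(1+\gamma/2)\ge\gamma/3$.

**(d)** In phase $k$, compare $x[k]$ with the point $z$ obtained by changing only its $i$th block to $x_i^*$. The other surrogates increase by at most $1$ in total, and the penalty increases by at most $1$. Thus
$$f_i(x[k])\le\tilde f_i(x[k])\le\tilde f_i(z)+2\le f_i(x^*)+2\sum_jL_{ij}+2 .$$
Summing over $B(v,r)$ gives $U_r(x[k])-U_r(x^*)\le4V(r+1)$. By (b),
$$\tfrac\epsilon2M(r)\le4V(r+1)+M(r+1)-M(r-1).$$
Multiply by $\theta^r$, where $\theta=e^{-\epsilon/9}$, and sum over $r\ge0$. The sum $S=\sum_r\theta^rM(r)$ is finite because $M$ is bounded. The last two terms contribute at most $(\theta^{-1}-\theta)S\le\epsilon S/4$. Hence $\mu_v\le S\le Q$. ∎

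### A.4. Proof of Theorem 3.1(b)–(d)

**Part (b).** The initialization and (A2) give $f_i(x[0])\le f_i(z)+2\sum_jL_{ij}$ for all $z$. Hence $E(x[0];0)\le2n$. Set
$$K=\Big\lceil\log_2\frac{12n^2}{\epsilon\eta}\Big\rceil,\qquad\gamma=\frac\epsilon{2K},\qquad\lambda_k=k\gamma,\qquad\delta=\frac\gamma4 .$$
Draw independent partitions from Lemma A.2 with $\rho=1$ and $h=\lceil\delta^{-1}\log n\rceil$. Neighbors are separated with probability at most $1-n^{-1/h}\le\delta$.

Proposition A.1(a) gives $\mathbb E\,E(x[K];\epsilon/2)\le2n2^{-K}$. Inequality (3), applied to phase $K+1$, gives $\|x^*-x[K]\|\le(2/\epsilon)E(x[K];\epsilon/2)$. By Markov's inequality, this distance exceeds $\eta$ with probability at most $1/(3n)$. The number of rounds is $O(Kh)$, as claimed.

For the second assertion, run one phase with $\lambda_1=0$ and $\delta=\epsilon/2$. If $z$ minimizes $U$, then $U(x[1])\le\tilde U(z)$. By (2), $\mathbb E\,\tilde U(z)\le U(z)+\epsilon n$.

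**Part (c), upper bound.** Gathering the whole problem takes $O(\operatorname{diam}\mathcal G)$ rounds.

For the other bound, choose a maximal set of centers at pairwise distances greater than $\rho$. A ball of radius $4\rho$ contains at most $K=\lceil8^a\rceil$ centers. We can therefore color the centers with $K$ colors so that centers of the same color are more than $4\rho$ apart. Let $\mathcal P_k$ consist of the balls of radius $2\rho$ around the centers of color $k$, with all other nodes as singletons. Every node is $\rho$-padded in some $\mathcal P_k$.

Take $\lambda_k=k\epsilon/(K+1)$. Since $\mu_i\le K$ and $|B(v,\rho)|\le(2\rho)^a$, Proposition A.1(c) gives
$$\|x_v[K]-x_v^*\|\le K(2\rho)^a\exp\Big(-\frac{\epsilon\rho}{12(K+1)}\Big).$$
This is at most $\eta$ for some $\rho=O(\epsilon^{-1}\log(1/(\epsilon\eta)))$. As $\eta\le\epsilon$, the total number of rounds is $O(\epsilon^{-1}\log(1/\eta))$.

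**Part (c), lower bound.** Let $0,1,\dots,T$ be a shortest path, let $\theta=1-2\epsilon$, and let $\omega\in\{0,1\}$. Set
$$\mathcal K_i=[0,\theta^i],\qquad f_0=|x_0-\omega|,\qquad f_i=|x_i-\theta x_{i-1}|\quad(1\le i\le T).$$
All other objectives are zero.

Move $x_i$ to the point where $f_i=0$, a distance $\Delta$. This lowers $U$ by at least $(1-\theta)\Delta=2\epsilon\Delta$. By (1), every $\epsilon$-stationary point therefore has $x_i=\theta^i\omega$.

If $\theta^T>2\eta$, the acceptable outputs of node $T$ for the two values of $\omega$ are disjoint. In fewer than $T$ rounds its output distribution does not depend on $\omega$, so $T$ rounds are necessary. Since $\theta\ge e^{-4\epsilon}$, this applies to every $T\le\operatorname{diam}\mathcal G$ with $T<\log(1/(2\eta))/(4\epsilon)$.

**Part (d), sufficiency.** Under subexponential growth, $Q$ is finite. Put $\lambda_k=\epsilon(1-2^{-k})$. Choose integers $\rho_k\ge4$ and then $h_k$ such that
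$$QV(\rho_k)\exp(-\epsilon2^{-k-1}\rho_k/12)\le\eta,\qquad V(2h_k\rho_k)\le2^{h_k}.$$
Run Algorithm 1 with independent partitions from Lemma A.2, using $(\rho_k,h_k)$ in phase $k$. Node $v$ commits to $x_v[k]$ in the first phase $k$ in which it is $\rho_k$-padded.

A node is still uncommitted after $k$ phases with probability at most $2^{-k}$. The duration of these phases depends only on $k,\epsilon,\eta$ and $V$. This gives the tail bound.

Almost surely, all nodes have committed after some finite number $K$ of phases. Define $x^*$ using this $K$. Parts (c) and (d) of Proposition A.1 hold for every sequence of partitions. They show that each committed output is within $\eta$ of the corresponding block of $x^*$.

**Part (d), necessity.** Suppose that the degrees are at most $D$, and that for some $b>0$ we have $V(r)\ge e^{br}$ for infinitely many $r$. Choose $\epsilon$ with $\theta=1-2\epsilon>e^{-b}$. A ball of radius $r$ is a union of $r+1$ spheres. Hence the family contains spheres $S=\{u:\operatorname{dist}(v,u)=r\}$ for which $\theta^r|S|$ is arbitrarily large.

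Take a breadth-first tree rooted at $v$, pruned so that its leaf set is $S$. Let $h(u)$ be the height of $u$, and let $A(u)$ be $\theta^{h(u)}$ times the number of leaves below $u$. Let $u^*$ maximize $A$. Then $D^{h(u^*)}\ge A(u^*)\ge\theta^r|S|$, so $h(u^*)$ can be made arbitrarily large.

On the subtree rooted at $u^*$, set $\mathcal K_u=[0,A(u)/A(u^*)]$ and
$$f_u=\begin{cases}|x_u-\omega/A(u^*)|,&u\text{ a leaf},\\ \big|x_u-\theta\sum_{w\text{ child of }u}x_w\big|,&\text{otherwise}.\end{cases}$$
All other objectives are zero, and Assumption A holds. As on the path, every $f_u$ vanishes at an $\epsilon$-stationary point, so $x_{u^*}=\omega$.

The leaves are at network distance $h(u^*)$ from $u^*$. An algorithm that is almost surely correct for both values of $\omega$ therefore cannot commit at $u^*$ before round $h(u^*)$ with positive probability. The family is not localizable. ∎

### A.5. The Network for Theorem 3.1(a)

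Let $d$ be a large integer. We use the following result of [15]. For every sufficiently large prime $q\equiv1\pmod4$, there is a connected $14$-regular graph with $q(q^2-1)$ or $q(q^2-1)/2$ vertices, girth at least $2\log_{13}q$, and second largest adjacency eigenvalue at most $2\sqrt{13}$.

Choose such a prime between $e^{0.4\sqrt d}$ and $e^{0.6\sqrt d}$. We obtain a graph $Y$ on a set $P$ of $m\le e^{2\sqrt d}$ vertices, with girth at least $\sqrt d/4$.

By Petersen's theorem, $Y$ has a spanning $2$-regular subgraph. Orienting its cycles gives a permutation $\pi$ of $P$. Let $X$ be the $12$-regular graph formed by the remaining edges.

If $S\subseteq P$ and $|S|\le m/2$, at least $(14-2\sqrt{13})|S|/2\ge3|S|$ edges of $Y$ leave $S$. Thus at least $|S|$ edges of $X$ leave $S$. This has two consequences. First, the $R$-neighborhood of any set $S$ in $X$ satisfies

$$|B_X(S,R)|\le m/2\quad\Longrightarrow\quad|S|\le(12/13)^R\,m/2 .\tag{4}$$

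Second, vectors $(y_u)_{u\in P}$ with mean $\bar y$ satisfy

$$\sum_{uv\in E(X)}\|y_u-y_v\|_1\ge\tfrac12\sum_u\|y_u-\bar y\|_1 .\tag{5}$$

To see (5), work in one coordinate. Integrating the edge bound over level sets shows that the left side is at least the total deviation from a median. That deviation is at least half the total deviation from the mean.

Given vectors $\xi_p\in\{-1,1\}^d$ for $p\in P$, define the *displacement* of a walk in $Y$ by summing over its steps. A step from $p$ to $\pi(p)$ contributes $\xi_p$, the reverse step contributes $-\xi_p$, and a step in $X$ contributes zero.

**Lemma A.3.** *The $\xi_p$ can be chosen so that, for every $p$ and every walk in $Y$ with length $T$ and displacement $D$,*
$$\langle\xi_p,D\rangle\le9d+40\sqrt d\,T .$$

*Proof.* Choose the vectors independently and uniformly. Fix $p$ and an oriented simple path or cycle of length $\ell\ge1$. The edge $\{p,\pi(p)\}$ contributes at most $d$ to $\langle\xi_p,D\rangle$. Given $\xi_p$, the remaining contribution is a sum of at most $\ell d$ independent signs. By Hoeffding's inequality, it exceeds $4\sqrt d(\ell+\log m)$ with probability at most
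$$\exp\big(-8(\ell+\log m)^2/\ell\big)\le e^{-8\ell}m^{-16}.$$
For each $\ell$ there are at most $m^214^\ell$ choices of $p$ and the path or cycle. The probabilities sum to less than $1$. Hence some choice of the vectors satisfies
$$\langle\xi_p,D\rangle\le d+4\sqrt d(\ell+\log m)\le9d+4\sqrt d\,\ell$$
for all $p$ and all simple paths and cycles.

For a cycle we have $\ell\ge\sqrt d/4$, so the bound is at most $40\sqrt d\,\ell$. Erasing loops decomposes any walk into one simple path, some cycles, and some back-and-forth steps. The last have zero displacement. Adding the bounds proves the lemma. ∎

Let $\Gamma$ be the subgroup of $(\mathbb Z/d^2\mathbb Z)^d$ generated by the $\xi_p$. Define a graph $H$ on $\Gamma\times P$ with edges
$$(g,u)\sim(g,v)\quad\text{for }uv\in E(X),\qquad(g,p)\sim(g+\xi_p,\pi(p))\quad\text{for }p\in P.$$
It is connected and $14$-regular. We call $\{g\}\times P$ the *cell* $g$. We claim that, for all $g$ and $p$,

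$$\operatorname{dist}_H(\text{cell }g,\ \text{cell }g+d\xi_p)\ge T_0:=(d-9)\sqrt d/40 .\tag{6}$$

Indeed, a walk of length $T<T_0$ between these cells projects to a walk in $Y$ with displacement $D\equiv d\xi_p\pmod{d^2}$. Every coordinate of $D-d\xi_p$ has absolute value at most $T+d<d^2$. Thus $D=d\xi_p$ and $\langle\xi_p,D\rangle=d^2$, contradicting Lemma A.3.

### A.6. The Objective for Theorem 3.1(a)

Let $\beta=1/50$, and let $R=O(\log d)$ be the least integer with $(13/12)^R\ge5d$. The private input consists of bits $\omega(g,p)$, for $g\in\Gamma$ and $p\in P$. The bit $\omega(g,p)$ is meant to travel through the cells $g,g+\xi_p,\dots,g+d\xi_p$. It enters a cell at $\pi(p)$ and leaves at $p$.

**Variables.** Every variable has a positive integer *level*. For each stage $j=1,\dots,d$, node $(g,u)$ holds the following.

- For every $p$ with $\operatorname{dist}_X(\pi(p),u)\le R$, it holds a *relay* $r^j(g,p,u)\in[0,1]$, of level $(j-1)(R+2)+1+\operatorname{dist}_X(\pi(p),u)$.
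- It holds a *summary* $y^j(g,u)$, which is a probability vector on $\{0,1\}^P$, of level $j(R+2)$.

Abbreviate $r^j(g,p)=r^j(g,p,\pi(p))$. Node $(g,\pi(p))$ also holds an output relay $r^{d+1}(g,p)\in[0,1]$, of level $t_{\max}=d(R+2)+1$.

For a probability vector $y$, let $\phi_p(y)$ be the probability that coordinate $p$ equals $1$. This function is linear and $1$-Lipschitz in $\ell_1$.

The actual block of a node lists its variables, each multiplied by $\beta^t$, where $t$ is its level. The block norm is $\ell_1$. A node has at most $12^t$ variables of level $t$, so its feasible set has diameter at most $2\sum_{t\ge1}(12\beta)^t<1$.

**Terms.** Let $U_0$ be the sum of the following terms, each multiplied by $\beta^t$, where $t$ is the level of the term.

Every relay $r$ has a term $|r-\tau|$ of its own level. Its *target* $\tau$ is given in the table. There, $u^-$ is a fixed $X$-neighbor of $u$ that is one step closer to $\pi(p)$.

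| Relay | Target |
|---|---|
| $r^1(g,p)$ | $\omega(g,p)$ |
| $r^j(g,p,u)$, $u\ne\pi(p)$ | $r^j(g,p,u^-)$ |
| $r^{j+1}(g+\xi_p,p)$, $1\le j\le d$ | $2\phi_p(y^j(g,p))-\frac12$ |

Every stage $j$ and cell $g$ have a *cell term* of level $j(R+2)$:

$$4\sum_{uv\in E(X)}\|y^j(g,u)-y^j(g,v)\|_1+\sum_{u\in P}\ \max_{p:\ \operatorname{dist}_X(\pi(p),u)\le R}\big|\phi_p(y^j(g,u))-r^j(g,p,u)\big| .\tag{7}$$

The function $U_0$ is convex and piecewise linear. It is a sum of functions of single blocks and of functions $h_e$ of the two blocks on an edge $e$ of $H$. Each variable appears in at most one summand of a given $h_e$, and the level of that summand is at least the level of the variable. Hence $h_e$ is $4$-Lipschitz in each block. The bit $\omega(g,p)$ appears only in the single-block function of node $(g,\pi(p))$.

**Proposition A.4.** *Suppose that $U_0(z)\ge U_0(x)-\beta\|z-x\|$ for all feasible $z$. Then at $x$,*
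$$r^{d+1}(g+d\xi_p,p)=\omega(g,p)$$
*for at least nine tenths of the pairs $(g,p)$.*

*Proof.* In each of the first three steps we change variables of a single level $t$. We divide both costs and distances by $\beta^t$.

*Step 1: every relay equals the projection of its target onto $[0,1]$.* Move one relay to that projection, a distance $\Delta$. Its own term falls by $\Delta$. It also occurs in at most $12$ other relay terms and in at most one maximum in (7), all of higher level. These rise by at most $13\beta\Delta$ in total. Hence $(1-13\beta)\Delta\le\beta\Delta$, and $\Delta=0$. In particular, $r^j(g,p,u)=r^j(g,p)$ wherever the former is defined.

*Step 2: the summaries in a cell agree.* Fix $j$ and $g$, and replace all $y_u=y^j(g,u)$ by their mean $\bar y$. The distance moved is $A=\sum_u\|y_u-\bar y\|_1$. By (5), the first part of (7) falls by at least $2A$. The second part rises by at most $A$. Each summary occurs in exactly one relay term, of the next level, and these terms rise by at most $2\beta A$ in total. Hence $(1-2\beta)A\le\beta A$, and $A=0$.

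*Step 3: the common summary is accurate in almost every coordinate.* Put $e_p=|\phi_p(\bar y)-r^j(g,p)|$. Replace all stage-$j$ summaries in the cell by the product distribution with marginals $r^j(g,p)$. By Step 1, the cell term becomes zero. The distance moved is at most $2m$, and the next relay terms rise by at most $2\beta m$. Therefore
$$\sum_{u\in P}\ \max_{p:\ \operatorname{dist}_X(\pi(p),u)\le R}e_p\le4\beta m .$$
Let $S^j(g)=\{p:e_p>1/4\}$. Every $u\in B_X(\pi(S^j(g)),R)$ contributes more than $1/4$ to this sum. That neighborhood thus has at most $16\beta m<m/2$ vertices. By (4) and the choice of $R$,
$$|S^j(g)|\le\frac m{10d}.$$

*Step 4: most bits arrive.* Call $(g,p)$ *spoiled* if $p\in S^j(g+(j-1)\xi_p)$ for some $j\le d$. For each $j$, the map $(g,p)\mapsto(g+(j-1)\xi_p,p)$ is a bijection of $\Gamma\times P$. By Step 3, at most one tenth of the pairs are spoiled.

For an unspoiled pair, we show by induction that $r^j(g+(j-1)\xi_p,p)=\omega(g,p)$ for $j=1,\dots,d+1$. Step 1 gives the case $j=1$. If the claim holds for $j$, then $\phi_p$ of the common summary in that cell is within $1/4$ of the bit. The projection of $2\phi_p-\frac12$ onto $[0,1]$ is then exactly the bit. Step 1 gives the claim for $j+1$. ∎

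### A.7. Proof of Theorem 3.1(a)

Take $d=\lfloor c_1\log n/\log\log n\rfloor$, where $c_1>0$ is a small absolute constant. Both $|H|\le d^{2d}e^{2\sqrt d}$ and $\beta^{-t_{\max}}$ are $\exp(O(d\log d))$. We may therefore assume that
$$|H|\le n^{1/4},\qquad\beta^{t_{\max}}>2/n .$$

**Subdivision.** Let $s=\lfloor10^{-5}/\epsilon\rfloor\ge1$, and replace each edge $e=ij$ of $H$ by a path of length $s$. Its interior nodes hold variables $w_{e,1},\dots,w_{e,s-1}\in\mathcal K_i$. Put $w_{e,0}=x_i$, and replace $h_e(x_i,x_j)$ by
$$8W_e+h_e(w_{e,s-1},x_j),\qquad\text{where }W_e=\sum_{l=1}^{s-1}\|w_{e,l}-w_{e,l-1}\|.$$
Call the resulting objective $U_1$.

Assign each two-block term to one of its two nodes. Each block occurs in at most $14$ such terms, each with Lipschitz constant at most $8$. Thus $U=U_1/112$ satisfies Assumption A. Since $\epsilon\ge n^{-1/2}$, the network has at most $n$ nodes. Attach a path of nodes with trivial data to make the number exactly $n$. The maximum degree is at most $15$, and no public data depend on $\omega$.

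Let $(x,w)$ be $\epsilon$-stationary for $U$. By convexity, it satisfies (1). The Lipschitz bound on $h_e$ gives
$$U_1(x,w)\ge U_0(x)+4\sum_eW_e .$$
Given a feasible $z$ on $H$, copy $z_i$ along the path of each edge $e=ij$. The resulting point has $U_1$-value $U_0(z)$. Its distance from $(x,w)$ is at most $15s\|z-x\|+s\sum_eW_e$. Therefore
$$U_0(z)\ge U_0(x)+(4-112\epsilon s)\sum_eW_e-1680\,\epsilon s\,\|z-x\|\ge U_0(x)-\beta\|z-x\| .$$
So Proposition A.4 applies to $x$.

**Conclusion.** Choose the bits $\omega(g,p)$ independently and uniformly. Suppose that an algorithm using fewer than $sT_0$ rounds returns an $(\epsilon,1/n)$-solution with probability at least $2/3$.

Decode each output coordinate $\beta^{t_{\max}}r^{d+1}(g+d\xi_p,p)$ as a bit by rounding it to the nearer of $0$ and $\beta^{t_{\max}}$. Since $\beta^{t_{\max}}>2/n$, Proposition A.4 shows that on success at least nine tenths of the decoded bits equal the corresponding $\omega(g,p)$. The expected fraction of correct bits is thus at least $\frac23\cdot\frac9{10}=\frac35$.

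On the other hand, by (6), the node holding this output is at distance at least $sT_0$ from the only node whose objective contains $\omega(g,p)$. Its output is independent of that bit, so the expected fraction of correct bits is exactly $\frac12$. This is a contradiction. Hence at least
$$sT_0=\Omega\big(\epsilon^{-1}d^{3/2}\big)=\Omega\Big(\frac1\epsilon\Big(\frac{\log n}{\log\log n}\Big)^{3/2}\Big)$$
rounds are necessary. ∎
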